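# How Many Q-Functions Does It Take to Keep Up with Exact Policy Mirror Descent?

Claude

*Autonomous unpublished manuscript*

## Summary

StaQ (Davey et al., 2025) implements policy mirror descent with only the last $M$ Q-functions. It converges with a memory logarithmic in the horizon $H=1/(1-\gamma)$ and independent of the number of states. We show that this guarantee cannot be strengthened to say that StaQ performs like the exact algorithm on each MDP, and we determine how much memory the stronger property takes.

## Contributions

1. For every $M\le H/\log^2H$, we construct an MDP that exact policy mirror descent solves in $2M+9$ iterations, while StaQ needs $\Omega(H/\log H)$. The same MDP defeats a broad class of adaptive deletion and reweighting rules. For StaQ, the worst-case slowdown is $H/M$ up to logarithms.

   **Context:** The lower bound of Johnson et al. (2023) concerns the exact algorithm and does not measure the cost of limited memory.

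2. We show that a constant error at one state-action pair can make the gap permanent.

   **Context:** Davey et al. (2025) give upper bounds on the two error floors that agree up to terms exponentially small in $M$. We compare the floors themselves.

3. Under Gaussian evaluation errors, we prove that StaQ becomes statistically indistinguishable from the exact algorithm, over $H$ iterations, at memory $(\log|S|\pm O(\log H))/(2\log(1/\beta))$. Here $\beta$ is the decay factor of the weights.

   **Context:** Davey et al. (2025) observe indistinguishable performance experimentally.

## Abstract

We study how many stored Q-functions are needed to match entropy-regularized policy mirror descent (EPMD) on every MDP, for fixed regularization weights and a long horizon $H$. With exact evaluation, the memory must be nearly linear in $H$, although logarithmic memory suffices for convergence. Storing one Q-function fewer can raise the iteration count from $O(\log H)$ to $\Omega(H/\log H)$. If a single Q-value is biased by a constant, it can raise the limiting loss from $e^{-\Omega(H)}$ to $\Omega(H)$. With Gaussian errors, the required memory is governed by the logarithm of the number of states, and we find its leading constant. The lower bounds all come from one two-action MDP, which tests whether an algorithm has discarded a Q-function and amplifies the answer.

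## 1 Introduction

In EPMD, the policy at iteration $k$ depends on all earlier Q-function estimates:

$$\pi_k\propto\exp\Big(\alpha\sum_{i=0}^{k-1}\beta^i q_{k-1-i}\Big).\tag{1}$$

When each estimate is a neural network, storage grows with $k$. Davey et al. (2025) therefore propose StaQ, which truncates and rescales the sum. With $q_j=0$ for $j<0$, the policy of StaQ($M$) is

$$\pi_k\propto\exp\Big(\frac{\alpha}{1-\beta^M}\sum_{i=0}^{M-1}\beta^i q_{k-1-i}\Big).\tag{2}$$

Their convergence theorem applies once $M$ exceeds $(3\log H+O(1))/\log(1/\beta)$. Its error bound approaches their bound for EPMD exponentially fast in $M$. They ask how large $M$ must be for (2) to behave like (1), and their experiments suggest that a moderate value is enough.

Two algorithms with similar upper bounds can still behave differently on a given problem. The natural improvement of their theorem would say that, with a similar memory, StaQ does about as well as EPMD *on the same MDP*. This is plausible, since the discarded weight is only $\beta^M$ and both algorithms converge linearly to the same policy.

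We show that this improvement is false, even if the algorithm adaptively chooses what to keep and how to weight it. We complement the lower bounds with upper bounds that match up to logarithmic factors under exact evaluation, and in the leading constant under Gaussian errors.

## 2 Related Work

**Policy mirror descent and memory.** Linear convergence of EPMD is due to Cen et al. (2022); see also Lan (2023). Vieillard et al. (2020) analyze how KL regularization averages evaluation errors. Abbasi-Yadkori et al. (2019) truncate the sum of Q-functions in experiments. The closest work is Davey et al. (2025), who analyze truncation through worst-case upper bounds. We know of no earlier lower bound on the memory needed to match EPMD instance by instance.

**Lower bounds for policy optimization.** Johnson et al. (2023) show that unregularized policy mirror descent cannot beat the rate $\gamma^k$ during roughly the first $|S|/2$ iterations. Li et al. (2021) prove an exponential lower bound for softmax policy gradient. We borrow from this literature the use of a chain along which improvement travels slowly. Our chain must also be fast for the algorithm with full memory.

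**Circuits inside MDPs.** Fearnley and Savani (2015) build clocks and Boolean gates from MDPs to prove hardness results for the simplex method. We follow their idea of a clocked circuit. Our gates are analog, and they work at a fixed temperature for a whole class of algorithms at once. Our amplifier is modeled on the differential pair of electronics. Replicating gates to overcome noise goes back to von Neumann (1956).

**Sensitivity of iterative methods.** Vansover-Hager et al. (2026) show that mirror descent can amplify a perturbation of its initialization exponentially. Here the initialization is fixed and the perturbation comes from deletion. Our upper bound under Gaussian errors uses a standard comparison of path laws, as in the analysis of Langevin algorithms (Dalalyan, 2017).

## 3 Preliminaries

We consider finite MDPs with rewards in $[0,1]$, discount $\gamma$ and horizon $H=1/(1-\gamma)$. Each state has at most $|A|$ actions. In a *two-action MDP*, each state has one or two. With $\mathcal H$ the Shannon entropy and $\tau>0$, let

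$$V^\pi(s)=\mathbb E_\pi\Big[\sum_{t\ge0}\gamma^t\big(R(s_t,a_t)+\tau\mathcal H(\pi(s_t))\big)\,\Big|\,s_0=s\Big],\qquad Q^\pi=R+\gamma PV^\pi .$$

Both functions take values in $[0,B]$, where $B=H(1+\tau\log|A|)$. The *loss* of a policy is $\mathcal L(\pi)=\|V^\star-V^\pi\|_\infty$. The operators $\mathcal T^\pi V=\pi(R+\gamma PV)+\tau\mathcal H(\pi)$ and $\mathcal TV=\max_\pi\mathcal T^\pi V$ are monotone $\gamma$-contractions, with fixed points $V^\pi$ and $V^\star$ (Geist et al., 2019).

For a KL weight $\eta>0$, put $\alpha=1/(\eta+\tau)$ and $\beta=\eta/(\eta+\tau)$. Every algorithm starts from the uniform policy and receives $q_k=Q^{\pi_k}+\epsilon_k$ at iteration $k$.

Fix any constants $0<\omega\le\alpha$ and $W\ge1/\tau$. A **rule** plays $\pi_k\propto\exp(\xi_k)$ with $\xi_k=\sum_{i<k}w_{k,i}q_i$, where the real weights satisfy

$$\sum_{i<k}|w_{k,i}|\le W,\qquad \sum_{i=j}^{k-1}w_{k,i}\ge\omega\quad\text{for all }0\le j<k.\tag{3}$$

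For nonnegative weights, the second condition only says that the newest estimate has weight at least $\omega$. Negative weights, as in momentum methods, are allowed. The weights may be random, and they may depend on the MDP and on all past and future errors.

A rule has **memory $M$** if at most $M$ weights are nonzero at each iteration. EPMD is a rule, and StaQ($M$) is a rule with memory $M$.

Throughout, $\tau,\eta,\omega,W$ and the noise level $\sigma$ of Sec. 5.2 are fixed. The positive constants $c,C$ and all implied constants depend only on them. Except in Theorem 5.2, $H$ is assumed larger than such a constant. All proofs are in the appendix.

## 4 Finite memory and speed of convergence

We begin with exact evaluation, $\epsilon_k=0$.

**Theorem 4.1 (Memory lower bound).** *For every integer $1\le M\le H/\log^2H$, there is a two-action MDP with $O(H+M^2)$ states on which:*

*(i) EPMD, and StaQ($M'$) for every $M'>M$, satisfy $\mathcal L(\pi_k)\le e^{-cH}$ for all $k\ge2M+9$;*

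*(ii) every rule with memory $M$ satisfies $\mathcal L(\pi_k)\ge H/40$ for all $k\le cH/\log H$.*

*There is a second such MDP on which the two groups of algorithms exchange their conclusions.*

The loss in (ii) is a constant fraction of the whole range of values. Take $M$ to be any constant multiple of the threshold of Davey et al. Then EPMD needs $O(\log H)$ iterations and StaQ needs $\Omega(H/\log H)$. At the other end of the range, the two algorithms are still separated when the discarded weight is $e^{-\Theta(H/\log^2H)}$.

The MDP is chosen before the rule. Thinning the stack, deleting at random, or moving the discarded weight to another estimate therefore does not help. The last sentence of the theorem shows that more memory can also hurt by the same amount.

For StaQ, the slowdown cannot be much worse.

**Proposition 4.2 (Upper bound on the slowdown).** *Consider a two-action MDP with exact evaluation, and let $\beta^M\le H^{-4}$. If EPMD has loss at most $1$ at iteration $k$, then StaQ($M$) has loss at most $2$ at some iteration no later than $k\max\{1,CH\log^2H/M\}$.*

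Thus, for $4\log H/\log(1/\beta)\le M\le H/\log^2H$, the product of memory and worst-case slowdown lies between $cH/\log H$ and $CH\log^2H$.

## 5 Finite memory and evaluation errors

### 5.1 Constant errors

In Theorem 4.1, limited memory causes a delay. With evaluation errors, it can change the final outcome.

**Theorem 5.1 (Separation of error floors).** *For every integer $1\le M\le H/\log^2H$, there are a two-action MDP with $O(M^2)$ states and an error vector $\epsilon$ with one nonzero entry, of magnitude $(6+2\tau)W/\omega$, such that the following hold when $\epsilon_k=\epsilon$ for all $k$:*

*(i) EPMD, and StaQ($M'$) for every $M'>M$, satisfy $\mathcal L(\pi_k)\le e^{-cH}$ for all $k\ge2M+9+\log_2H$;*

*(ii) every rule with memory $M$ satisfies $\mathcal L(\pi_k)\ge cH$ for all $k$.*

This is consistent with known upper bounds, which allow a loss of order $H$ for errors of constant size. It rules out any comparison of the form

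$$\limsup_k\mathcal L(\pi_k^{\rm StaQ})\le \mathrm{poly}(H,|S|)\Big(\limsup_k\mathcal L(\pi_k^{\rm EPMD})+\beta^M\Big).$$

### 5.2 Gaussian errors

Now let the entries $\epsilon_k(s,a)$ be independent $\mathcal N(0,\sigma^2)$ variables, with $\sigma>0$. Such noise can hide the truncation.

**Theorem 5.2 (Indistinguishability).** *For every MDP and all $M,K\ge1$, the total variation distance between the laws of $(\pi_1,\dots,\pi_K)$ under StaQ($M$) and under EPMD is at most*

$$\frac{\beta^M}{1-\beta^M}\Big(1+\frac B\sigma\Big)\sqrt{K|S||A|}.$$

Unlike the convergence threshold, this bound depends on the number of states. That dependence is necessary, even if only the loss is observed.

**Theorem 5.3 (Memory lower bound under noise).** *For every integer $1\le M\le H/\log^2H$, there is a two-action MDP with at most $H^{16}\beta^{-2M}$ states with the following property. With probability at least $1-1/H$, conclusions (i) and (ii) of Theorem 4.1 hold up to iteration $H$, simultaneously for all the algorithms concerned.*

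Let $M^\star(n,H)$ be the least $M$ for which the total variation distance above, with $K=\lfloor H\rfloor$, is at most $1/2$ on all two-action MDPs with at most $n$ states.

**Corollary 5.4 (Sharp threshold).** *If $\log n\le cH/\log^2H$, then*

$$\Big|M^\star(n,H)-\frac{\log n}{2\log(1/\beta)}\Big|\le C\log H .$$

Up to powers of $H$, the discarded weight must therefore be smaller than $|S|^{-1/2}$. By Theorem 5.3, no other rule has a smaller leading constant. In this sense, the first-in-first-out deletion of StaQ is optimal.

## 6 Construction

We treat a two-action state as a *gate*. Its input is the difference between its two Q-values. Its output is its value minus the Q-value of action $0$. Random transitions let the input of one gate be a linear combination of the outputs of others.

The main component is a pair of gates with inputs $Z+u$ and $Z-u$. The clock signal $Z$ is zero before iteration $j$ and of order $H$ from then on. Up to iteration $j$, the two gates have opposite logits $\pm X_k$, where $X_k=\sum_{i<k}w_{k,i}u_i$. Their entropies cancel, so their outputs satisfy

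$$g^+_k-g^-_k-u_k=Z_k\tanh(X_k/2).$$

The right side vanishes before iteration $j$. At iteration $j$, it reports what the algorithm remembers of $u$, magnified by a factor of order $H$.

If $u$ is nonzero only at iteration $i$, the pair measures the single weight $w_{j,i}$. A cascade of pairs then turns the difference between a weight of order $\beta^M$ and a weight of zero into a signal of order $H$. We test $M$ old weights in parallel and emit a pulse only if all of them are present.

In Theorem 4.1, the pulse switches a long chain of states to the correct action all at once. Without it, the chain is solved one state per iteration. In Theorem 5.1, the pulse lets one state escape a trap created by the error. In Theorem 5.3, each gate of a pair is replicated to average out the noise.

## 7 Conclusion

Matching EPMD on each MDP takes much more memory than converging does. The requirement is nearly linear in the horizon with exact evaluation, and logarithmic in the number of states with Gaussian errors.

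These are worst-case results with large constants. They hold $\beta$ fixed as $\gamma\to1$, whereas the experiments of Davey et al. have $1-\beta$ comparable to $1-\gamma$. The lower bounds do not cover weights that violate (3), state-dependent weights, or methods that merge several Q-functions into a newly trained network.

# Supplementary Materials

## A Proofs

For the lower bounds, fix $1\le M\le H/\log^2H$ and set

$$\delta=\frac{\beta^M}{2},\qquad \ell=\Big\lceil\frac{2M\log(1/\beta)}{\log H}\Big\rceil+1,\qquad T=M+\ell+6\le2M+7 .$$

Asymptotic notation is uniform in $M$, the iteration, the gate and the rule. We write $\mathrm{negl}$ for a quantity of magnitude at most $e^{-\Omega(H)}$. Since $M=o(H)$, such a quantity is smaller than $\beta^M$ divided by any fixed power of $H$.

### A.1 Properties of gates

A *circuit* has finitely many gates $v$, each with an output symbol $g(v)$. A *signal* is a formal expression $f=m_0H+\sum_vm_vg(v)$. Its *mass* is $[f]=|m_0|+\sum_v|m_v|$. Each gate is assigned an input signal $d(v)$ of mass at most $\gamma$. Cycles are allowed.

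Let $p(x)=1/(1+e^{-x})$, and let $\phi(x)$ be the entropy of a Bernoulli($p(x)$) variable. Both functions are 1-Lipschitz. Moreover $p(x)+p(-x)=1$, $\phi$ is even, and $\phi(x)\le(1+|x|)e^{-|x|}\le2e^{-|x|/2}$.

**Lemma A.1 (Realization).** *For every circuit there is an MDP with two absorbing states and, for each gate, a two-action state $v$ and a one-action state $\bar v$, with the following property. For any policy with $\pi(1|v)=p(x(v))$, the numbers $g(v)=V^\pi(v)-V^\pi(\bar v)$ satisfy*

$$Q^\pi(v,1)-Q^\pi(v,0)=d(v),\qquad g(v)=p(x(v))\,d(v)+\tau\phi(x(v)).\tag{4}$$

*Proof.* The absorbing states $\top$ and $\bot$ each have one action, with rewards $1$ and $0$ respectively. All other rewards are $0$. Since $H=V^\pi(\top)-V^\pi(\bot)$, every nonzero term of $d(v)$ can be written as $m(V^\pi(s)-V^\pi(s'))$ with $m>0$.

For each such term, action $1$ at $v$ moves to $s$ with probability $m/\gamma$, and action $0$ moves to $s'$ with probability $m/\gamma$. These probabilities sum to at most one, and the remainder goes to $\bot$ under both actions. This gives the first identity.

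The action at $\bar v$ copies action $0$ at $v$. Hence $V^\pi(\bar v)=Q^\pi(v,0)$, which gives the second identity. ∎

A subscript $k$ denotes the value of a signal under $\pi_k$. With $\zeta_i(v)=\epsilon_i(v,1)-\epsilon_i(v,0)$, every rule gives

$$x_0(v)=0,\qquad x_k(v)=\sum_{i<k}w_{k,i}\big(d_i(v)+\zeta_i(v)\big).$$

Let $k\ge1$ and $j\ge0$. Suppose that $d_i+\zeta_i$ is within $e$ of $-D^-+D^+\mathbf 1\{i\ge j\}$ for all $i<k$, where $D^\pm\ge0$. Then (3) yields

$$x_k\le-\omega D^-+We\quad\text{if }k\le j,\qquad x_k\ge\omega D^+-W(D^-+e)\quad\text{if }k>j.\tag{5}$$

Since $|d|\le B$, equation (4) also gives

$$\big|g-d\,\mathbf 1\{x>0\}\big|\le(B+2\tau)e^{-|x|/2}.\tag{6}$$

A gate is *on* if $x\ge4\log H$ and *off* if $x\le-4\log H$. In both cases the right side of (6) is at most $1/2$. The gate is *firmly* on or off if in addition $|x|=\Omega(H)$, and then the right side is $\mathrm{negl}$.

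**Lemma A.2 (Loss).** *(a) If every gate is firmly on and has positive input $\Omega(H)$, the loss is $\mathrm{negl}$. (b) If $\mathcal L(\pi')\le1$, then $\mathcal L(\pi)\ge g^{\pi'}(v)-g^\pi(v)-1$ for every policy $\pi$ and gate $v$.*

*Proof.* (a) The residual $\mathcal TV^\pi-V^\pi$ vanishes at one-action states. At a gate it equals $\tau\log(1+e^{d/\tau})-g=\mathrm{negl}$. The loss is at most $H$ times the largest residual.

(b) We have

$$V^\star(v)-V^\pi(v)\ge V^{\pi'}(v)-V^\pi(v)=g^{\pi'}(v)-g^\pi(v)+V^{\pi'}(\bar v)-V^\pi(\bar v),$$

and the last difference is at least $-1$. ∎

**Assumptions on the errors.** Some gates will be grouped into *banks* of $N$ gates with the same input. For $f\in\{p,\phi\}$, put $f_w(x)=\mathbb Ef(x+\sqrt2\sigma\|w\|_2G)$, where $G$ is standard normal. Secs. A.2–A.5 use only the following two properties.

**(E1)** We have $|\zeta_k(v)|\le\log H$ outside banks, and $|\zeta_k(v)|\le H^{2/3}$ inside them.

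**(E2)** For every bank $s_1,\dots,s_N$, every $f\in\{p,\phi\}$ and $1\le k\le H$, and all $|x|\le\omega H$ and $w\in\mathbb R^k$ with $\|w\|_1\le W$,

$$\Big|\frac1N\sum_{n=1}^Nf\Big(x+\sum_{i<k}w_i\zeta_i(s_n)\Big)-f_w(x)\Big|\le\frac{\beta^M}{H^2}.$$

With exact evaluation we take $N=1$ and $\sigma=0$, and both properties hold trivially. With Gaussian errors, (E1) and all conclusions are restricted to $k\le H$. The two properties are then verified in Sec. A.9.

### A.2 Chains and clocks

Create a gate $o$ with input $H/2$. It has $g_0(o)=H/4+\tau\log2$, and by (5) it is firmly on for $k\ge1$. Therefore the signal

$$I=\frac{H/2-g(o)}{H/4-\tau\log2}$$

has $I_0=1$, $I_k=\mathrm{negl}$ for $k\ge1$, and $[I]\le7/H$. Set

$$b=\frac{2W+4}{\omega}\log H,\qquad b'=\Big(1+\frac W\omega\Big)b,\qquad g^\circ=\tau\log2-\frac b2 .$$

Let $h$ be a signal of mass $O(\log H/H)$, and put $\theta=\gamma-5b/H-[h]$. A *chain with key $h$* consists of gates $v_2,\dots,v_n$ with inputs

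$$d(v_2)=\frac H{16}(1-I)-b,\qquad d(v_j)=\theta\big(g(v_{j-1})-g^\circ I\big)-b+h\quad(j\ge3).$$

These inputs have mass at most $\gamma$, because $|g^\circ|\le b/2$. We require

$$n\le L(h):=\Big\lfloor\frac{H}{32((1-\theta)H+b)}\Big\rfloor=\Theta(H/\log H).$$

Define the levels $D_2=H/16-b$ and $D_j=\theta D_{j-1}-b$. Each step lowers the level by at most $(1-\theta)H+b$, so $D_j\ge H/32$ for $j\le n$.

**Lemma A.3 (Chain).** *Let $\chi\in\{0,1\}$. Suppose that $h_0=0$ and $|h_k-\chi b'\mathbf 1\{k=T\}|\le1$ for all $k$. Put $t_j=j$ if $\chi=0$, and $t_j=\min\{j,T+1\}$ if $\chi=1$.*

*Then $v_j$ is off for $1\le k<t_j$. For $k\ge t_j$, it is on and has input $D_j+o(H)$. It is firmly on if $k\ge j$, and also if $\chi=1$ and $k\ge T+2$.*

*Proof.* At iteration $0$, induction on $j$ gives $d_0(v_j)=-b$ and $g_0(v_j)=g^\circ$.

Let $k\ge1$, and assume the on/off claims for iterations $1,\dots,k-1$. Note that $t_1=1$. We first determine the input of $v_j$ at an iteration $i<k$.

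- If $i<t_{j-1}$, then $i=0$ or the preceding gate is off. Hence $|d_i(v_j)+b-\chi b'\mathbf 1\{i=T\}|\le2$.
- If $i\ge t_{j-1}$, all preceding gates are on. Summing the errors along the chain gives $|d_i(v_j)-D_j|\le2j+\chi b'j\,\mathbf 1\{i=T\}$. The last term is nonzero only if $j\le T+1$. The total is thus at most $2n+b'(T+1)=o(H)$.

Now apply (5) and (E1), using $2+\log H\le2\log H$. There are three cases.

- If $k>t_{j-1}$, then $x_k(v_j)\ge\omega H/32-o(H)$, so the gate is firmly on.
- If $k\le t_{j-1}$, and either $\chi=0$ or $k\le T$, then $x_k(v_j)\le-\omega b+2W\log H=-4\log H$.
- Otherwise $\chi=1$ and $k=t_{j-1}=T+1$. Then $x_k(v_j)\ge\omega b'-W(b+2\log H)=4\log H$.

These are the claimed states at iteration $k$. The input estimate above now applies to $i=k$ as well. ∎

**Lemma A.4 (Clock).** *Let $\kappa=2^{-10}$. With $O(T)$ gates one can form signals $Z^3,\dots,Z^{T+1}$ of mass at most $1/4$ such that, under every rule,*

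$$Z^j_0=0,\qquad Z^j_k=\kappa H\,\mathbf 1\{k\ge j\}+\mathrm{negl}.$$

*For $k\ge T+1$, all these gates are firmly on with input $\Omega(H)$.*

*Proof.* Take a chain with key $0$ and $n=T$, and let $\mu=\omega/(256W)\le1/256$. For $3\le j\le T+1$, add a gate $r_j$ with input

$$d(r_j)=\tfrac12\big(g(v_{j-1})-g^\circ I\big)-\mu H .$$

By Lemma A.3, this input equals $-\mu H+\frac12D_{j-1}\mathbf 1\{k\ge j-1\}+o(H)$. By (5), $r_j$ is firmly off for $1\le k<j$. For $k\ge j$ it is firmly on, since $\omega/64>W\mu$.

For $k\ge j$, the gates $v_2,\dots,v_{j-1}$ are also firmly on. Thus $g_k(r_j)=D_j'+\mathrm{negl}$, where $D'_j=D_{j-1}/2-\mu H\ge H/128$. At iteration $0$ we have $g_0(r_j)=\tau\log2-\mu H/2$. The signal

$$Z^j=\frac{\kappa H}{D_j'}\Big(g(r_j)-(\tau\log2-\mu H/2)\,I\Big)$$

therefore has the required values, and its mass is at most $256\kappa=1/4$. ∎

### A.3 Relays

Put $\lambda=\omega/(16W)\le1/16$ and $\Lambda=\lambda\kappa H$. On a given run, a signal $u$ is a *pulse at $j$* if

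$$[u]\le\tfrac12,\qquad u_0=0,\qquad |u_j|\le2\Lambda,\qquad |u_k|\le\delta\ \text{ for }k\ne j .$$

Its *height* is $u_j$. For $3\le j\le T$, the signal $U^j=\lambda(Z^j-Z^{j+1})$ is a pulse of mass at most $1/32$, and $U^j_k=\Lambda\mathbf 1\{k=j\}+\mathrm{negl}$.

A *relay at $j$* with input $u$ consists of two banks $s^\pm_1,\dots,s^\pm_N$, whose gates have inputs $Z^j\pm u$. Its output is the signal

$$y=\lambda\Big(\frac1N\sum_{n=1}^N\big(g(s_n^+)-g(s_n^-)\big)-u\Big).$$

**Lemma A.5 (Relay).** *Let $3\le j\le T$. Suppose that $[u]\le1/2$, $u_0=0$, $|u_k|\le2\Lambda$ for all $k$, and $|u_k|\le\delta$ for $k>j$. Put $X_k=\sum_{i<k}w_{k,i}u_i$ and $\Psi=2p_{w_j}-1$, where $w_j=(w_{j,i})_{i<j}$.*

*Then $y$ is a pulse at $j$, with $[y]\le1/4$ and $|y_j-\Lambda\Psi(X_j)|\le\delta$. For $k>j$, the gates of the relay are firmly on with input $\Omega(H)$.*

*Proof.* The gate inputs have mass at most $3/4$, and $[y]\le5\lambda/2\le1/4$. At iteration $0$ both banks have input $0$, so $y_0=0$.

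Let $1\le k\le j$. The logit of $s_n^\pm$ is $\pm X_k+\sum_{i<k}w_{k,i}\zeta_i(s_n^\pm)+\mathrm{negl}$, and $|X_k|\le2W\Lambda\le\omega H$. By (4) and (E2),

$$\frac1N\sum_ng_k(s_n^\pm)=p_{w_k}(\pm X_k)\,(Z_k^j\pm u_k)+\tau\phi_{w_k}(\pm X_k)+O(\beta^M/H).$$

By symmetry of the Gaussian, $\phi_w$ is even and $p_w(x)+p_w(-x)=1$. Subtracting the two averages gives

$$y_k=\lambda Z_k^j\big(2p_{w_k}(X_k)-1\big)+O(\beta^M/H).$$

This proves the claims for $k\le j$.

For $k>j$, (5) and (E1) show that every logit is at least $\omega\kappa H-2W\Lambda-o(H)=\frac78\omega\kappa H-o(H)$. All gates are thus firmly on, with input $\kappa H+O(1)$. Hence $y_k=\lambda u_k+\mathrm{negl}$, which has magnitude at most $\delta$. ∎

The function $\Psi$ is odd and increasing, and $|\Psi|\le1$. On $[0,1]$, its derivative is at least the constant $c_0=2\,\mathbb P(|G|\le1)\,p'(1+\sqrt2\sigma W)$. Using also $1-p(x)\le e^{-x}$, we obtain for $x\ge0$

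$$\Psi(x)\ge c_0\min\{x,1\},\qquad 1-\Psi(x)\le2e^{\sigma^2W^2-x}.\tag{7}$$

To *amplify* a pulse at $j$ means to pass it through a relay at $j+1$.

**Lemma A.6 (Amplification).** *Amplifying a pulse of height $z$, with $|z|\ge2W\delta/\omega$, gives a pulse whose height $z'$ has the sign of $z$ and satisfies*

$$|z'|\ge\sqrt H\min\{|z|,1\}\ge2W\delta/\omega .$$

*If $|z|\ge\sqrt H$, then $|z'-\Lambda\operatorname{sgn}z|\le1$.*

*Proof.* We have $|X_{j+1}-w_{j+1,j}z|\le W\delta$ and $w_{j+1,j}\ge\omega$. So $X_{j+1}$ has the sign of $z$ and magnitude at least $\omega|z|/2$. Lemma A.5 and (7) give

$$z'\operatorname{sgn}z\ge c_0\Lambda\min\{\omega|z|/2,1\}-\delta .$$

Since $\Lambda=\Theta(H)$ and $\delta\le\min\{|z|,1\}$, the first claim follows. The second follows from the other half of (7) and $\delta\le1/2$. ∎

### A.4 The memory test

Let $\mathcal I=\{3,\dots,M+2\}$. A run *passes* if $w_{M+4,i}\ge\omega\beta^M$ for all $i\in\mathcal I$. It *fails* if $w_{M+4,i}=0$ for some $i\in\mathcal I$.

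EPMD and StaQ($M'$) with $M'>M$ pass, because their weights satisfy $w_{M+4,i}\ge\alpha\beta^{M+3-i}\ge\omega\beta^M$ on $\mathcal I$. Every rule with memory $M$ fails, because $w_{M+4,M+3}\ne0$ and $|\mathcal I|=M$.

**Lemma A.7 (Memory test).** *There is a circuit with $O(M^2)$ banks and $O(M)$ other gates, and a signal $Y$ of mass $O(1/H)$, such that*

$$Y_0=0,\qquad Y_k=\chi\,\mathbf 1\{k=T\}+O(1/H),$$

*where $\chi=1$ on passing runs and $\chi=0$ on failing runs. A second signal $Y'$ has the same properties with $1-\chi$ in place of $\chi$. For $k\ge T+1$, all gates are firmly on with input $\Omega(H)$.*

*Proof.* **Reading the weights.** Let $\nu=\omega\beta^M/(2W)$. For each $i\in\mathcal I$, feed $U^i-\nu U^{M+3}$ to a relay at $M+4$. For this relay,

$$X_{M+4}=\Lambda\big(w_{M+4,i}-\nu\,w_{M+4,M+3}\big)+\mathrm{negl}.$$

Recall that $\omega\le w_{M+4,M+3}\le W$. Hence $X_{M+4}\ge\beta^M$ if $w_{M+4,i}\ge\omega\beta^M$, and $X_{M+4}\le-\beta^M$ if $w_{M+4,i}=0$. In either case, the output pulse has the sign of $X_{M+4}$, and its height has magnitude at least

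$$c_0\Lambda\beta^M-\delta\ge\sqrt H\beta^M\ge2W\delta/\omega .$$

**Amplifying.** Amplify each output $\ell$ times, and call the result $y^i$. In the two cases above, the height after $m$ amplifications has magnitude at least $\sqrt H\min\{H^{m/2}\beta^M,1\}$. For $m=\ell-1$, this bound equals $\sqrt H$.

So $y^i$ is a pulse at $M+4+\ell=T-2$. Its height is within $1$ of $\Lambda$ in the first case, and within $1$ of $-\Lambda$ in the second. For any other value of $w_{M+4,i}$, Lemma A.5 still shows that $y^i$ is a pulse at $T-2$ whose height has magnitude at most $\Lambda+1$.

**Combining the tests.** The signal

$$u=\frac1{2M}\sum_{i\in\mathcal I}y^i-\frac{M-1}{2M}U^{T-2}$$

is a pulse at $T-2$. Its height is at least $\Lambda/(2M)-1$ on a passing run, and at most $-\Lambda/(2M)+1$ on a failing run.

Since $\Lambda/M=\Omega(\log^2H)$, Lemma A.6 applies. Two more amplifications give a pulse $y$ at $T$ whose height is within $1$ of $(2\chi-1)\Lambda$. Take

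$$Y=\frac{U^T+y}{2\Lambda},\qquad Y'=\frac{U^T-y}{2\Lambda}.$$

We have used $M(\ell+1)+2=O(M^2)$ relays. The last claim follows from Lemmas A.4 and A.5. ∎

### A.5 Proof of Theorem 4.1

To the circuit of Lemma A.7, add a new chain with key $h=b'Y$ and $n=L:=L(h)$. The key has mass $O(\log H/H)$ and satisfies the hypothesis of Lemma A.3. With $N=1$, Lemma A.1 gives an MDP with $O(H+M^2)$ states.

On a passing run, every gate is firmly on with input $\Omega(H)$ once $k\ge T+2$. Since $T+2\le2M+9$, Lemma A.2(a) proves (i). Let $\pi'$ be the policy of such a run at iteration $T+2$. The last gate of the new chain satisfies $g^{\pi'}(v_L)\ge H/32-o(H)$.

On a failing run, $v_L$ is off for $1\le k<L$, and $g_0(v_L)=g^\circ\le0$. Thus $g_k(v_L)\le1$ for all $k<L$. Lemma A.2(b) gives $\mathcal L(\pi_k)\ge H/32-o(H)\ge H/40$. As $L=\Theta(H/\log H)$, this proves (ii).

The key $b'Y'$ exchanges the roles of passing and failing runs, which gives the second MDP. ∎

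### A.6 Proof of Proposition 4.2

Let $\varrho=\beta^M/(1-\beta^M)$. As observed by Davey et al. (2025), the logits in (2) obey

$$\xi_{k+1}=\beta\xi_k+\alpha\big(q_k+\varrho(q_k-q_{k-M})\big).\tag{8}$$

With exact evaluation, StaQ is therefore EPMD with errors of norm at most $e=\varrho B$.

**Early iterations.** Suppose two policies have logits within $z$ of each other. Since $|p'|\le1/4$ and $|\phi'|\le1$, we have $\|V^\pi-\mathcal T^{\pi'}V^\pi\|_\infty\le(B+2\tau)z$. Their V-functions and Q-functions are thus within $H(B+2\tau)z$.

Let $z_k$ be the sup-norm distance between the logits of StaQ and EPMD, and put $\Gamma=1+\alpha H(B+2\tau)\le H^3$. Then $z_0=0$ and $z_{k+1}\le\Gamma z_k+\alpha e$. So the value functions differ by at most $e(\Gamma^k-1)\le\beta^MH^{5k}$. This proves the proposition when $k\le M\log(1/\beta)/(5\log H)$.

**Late iterations.** For larger $k$, it suffices to show that StaQ has loss at most $1$ at iteration $\lceil4H\log H\rceil$. We adapt the standard analysis (Cen et al., 2022; Lan, 2023).

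Write $V_k=V^{\pi_k}$ and $\Delta_k=V^\star-V_k$. Let $F_k^\pi=\tau\pi\xi_k+\tau\mathcal H(\pi)$. Its statewise maximum $F_k$ is attained at $\pi_k$. By (8) and $\alpha\tau=1-\beta$, the vector $F^\pi_{k+1}$ is within $(1-\beta)e$ of $\beta F_k^\pi+(1-\beta)\mathcal T^\pi V_k$. Taking $\pi=\pi_k$ and $\pi=\pi_{k+1}$ gives

$$\beta F_k+(1-\beta)(V_k-e)\le F_{k+1}\le\beta F_k+(1-\beta)(\mathcal T^{\pi_{k+1}}V_k+e).$$

Hence $\mathcal T^{\pi_{k+1}}V_k\ge V_k-2e$. Iterating this operator gives $V_{k+1}\ge\mathcal T^{\pi_{k+1}}V_k-2\gamma He$.

Let $P_\star$ be the transition matrix of the optimal policy $\pi^\star$. The nonnegative vector $\Phi_k=F_k-F_k^{\pi^\star}$ then satisfies

$$\Phi_{k+1}\le\beta\Phi_k+(1-\beta)\big(\gamma P_\star\Delta_k-\Delta_{k+1}+2He\big).$$

Put $\bar\Delta_k=(1-\beta)\sum_{i=1}^k\beta^{k-i}\Delta_i\ge0$. Unrolling the recursion and using $\Phi_0,\Delta_0\le B$, we get

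$$\|\bar\Delta_k\|_\infty\le\gamma\|\bar\Delta_{k-1}\|_\infty+\beta^{k-1}B+2He .$$

Since $\beta\le\gamma$ for large $H$,

$$(1-\beta)\mathcal L(\pi_k)\le\|\bar\Delta_k\|_\infty\le Bk\gamma^{k-1}+2H^2e .$$

The right side is $o(1)$ at $k=\lceil4H\log H\rceil$, because $e=O(H^{-3})$. ∎

### A.7 Proof of Theorem 5.1

Let $\bar\epsilon=(6+2\tau)W/\omega$. Choose a constant $J\ge1$ such that $\exp(\omega d-W\bar\epsilon)\ge4d$ for all $d\ge J$. To the circuit of Lemma A.7 with $N=1$, add one gate $v$ with input

$$d(v)=(1-\rho)g(v)+2+JY,\qquad \rho=3/H+J[Y]=\Theta(1/H).$$

This input has mass at most $\gamma$. Set $\epsilon(v,1)=-\bar\epsilon$, and let all other errors be zero. The other gates have no errors and do not depend on $v$, so Lemma A.7 still applies. In particular, $|JY_k-J\chi\mathbf 1\{k=T\}|\le1$.

Solving (4) at $v$ gives

$$d_k=\frac{2+JY_k+(1-\rho)\tau\phi(x_k)}{1-(1-\rho)p(x_k)},\tag{9}$$

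and the numerator is always at least $1$.

**Part (i).** These algorithms pass the test and have nonnegative weights. As $d_i\ge0$ for all $i$, we have $x_{k+1}\ge\omega d_k-W\bar\epsilon$. By (9), $d_T\ge J$. Whenever $d_k\ge J$,

$$d_{k+1}\ge\frac1{\rho+\exp(-x_{k+1})}\ge\min\Big\{\frac1{2\rho},\,2d_k\Big\}\ge J .$$

Thus $d_k\ge1/(2\rho)=\Omega(H)$ for all $k\ge T+\lceil\log_2H\rceil$. From the next iteration on, $v$ is firmly on. Lemma A.2(a) proves (i), and these policies have $g(v)=\Omega(H)$.

**Part (ii).** On a failing run, we show by induction that $x_k\le0$. This holds for $k=0$. If it holds for all $i<k$, then (9) gives $0\le d_i\le6+2\tau$ for those $i$. By (3),

$$x_k\le W(6+2\tau)-\omega\bar\epsilon=0 .$$

Hence $g_k(v)\le3+2\tau$ for all $k$. Lemma A.2(b), with $\pi'$ taken from part (i), gives $\mathcal L(\pi_k)=\Omega(H)$. ∎

### A.8 Proof of Theorem 5.2

We compare the laws of $(\xi_1,\dots,\xi_K)$, which determine the policies. Condition on $\xi_1,\dots,\xi_k$, and consider the increment $(\xi_{k+1}-\beta\xi_k)/\alpha$.

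Under EPMD, the increment is Gaussian with mean $Q^{\pi_k}$ and independent coordinates of variance $\sigma^2$. Under StaQ, the conditioning determines $q_0,\dots,q_{k-1}$ through (8). The increment is then Gaussian with mean $Q^{\pi_k}+\varrho(Q^{\pi_k}-q_{k-M})$ and independent coordinates of variance $(1+\varrho)^2\sigma^2$.

In coordinate $(s,a)$, the KL divergence of the StaQ increment from the EPMD increment is

$$\varrho+\frac{\varrho^2}2-\log(1+\varrho)+\frac{\varrho^2}{2\sigma^2}\big(Q^{\pi_k}(s,a)-q_{k-M}(s,a)\big)^2 .$$

The first three terms sum to at most $\varrho^2$. The difference in the last term has magnitude at most $B+|\epsilon_{k-M}(s,a)|$, or at most $B$ if $k<M$. Its second moment is thus at most $(B+\sigma)^2$.

By the chain rule, the divergence between the two path laws is at most $2K|S||A|\varrho^2(1+B/\sigma)^2$. Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, completes the proof. ∎

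### A.9 Proof of Theorem 5.3

Use the first MDP of Sec. A.5 with $N=\lceil H^{13}\beta^{-2M}\rceil$. It has at most $H^2$ banks and at most $H^{16}\beta^{-2M}$ states. Properties (E1) and (E2) depend only on the array of errors, and not on the rule. It remains to show that they hold up to iteration $H$ with probability at least $1-1/H$.

The variables $\zeta_k(v)$ are independent $\mathcal N(0,2\sigma^2)$. By a union bound, (E1) fails with probability at most

$$O(H^2)\exp\Big(-\frac{\log^2H}{4\sigma^2}\Big)+\exp\Big(O(H)-\frac{H^{4/3}}{4\sigma^2}\Big)=o(1/H).$$

For (E2), we use symmetrization and contraction (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12) in the following form. Let $\zeta^1,\dots,\zeta^N$ be i.i.d., let $\varepsilon_n$ be independent random signs, let $\mathcal U$ be a separable class of integrable real functions, and let $f$ be 1-Lipschitz. Then

$$\mathbb E\sup_{u\in\mathcal U}\Big|\frac1N\sum_nf(u(\zeta^n))-\mathbb Ef(u(\zeta^1))\Big|\le4\,\mathbb E\sup_{u\in\mathcal U}\Big|\frac1N\sum_n\varepsilon_nu(\zeta^n)\Big| .$$

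Fix a bank, and take $\zeta^n=(\zeta_i(s_n))_{i<\lfloor H\rfloor}$. Let $\mathcal U$ consist of the maps $\zeta\mapsto x+w\cdot\zeta$ with $|x|\le\omega H$ and $\|w\|_1\le W$. Padding $w$ with zeros covers every $k\le H$. By Cauchy–Schwarz, the right side is at most

$$\frac{4(\omega H+W\sigma\sqrt{2H})}{\sqrt N}=O\Big(\frac H{\sqrt N}\Big).$$

Apply Markov's inequality at level $\beta^M/H^2$, and take a union bound over the banks and over $f\in\{p,\phi\}$. This shows that (E2) fails with probability $O(H^5\beta^{-M}/\sqrt N)=O(H^{-3/2})$. ∎

### A.10 Proof of Corollary 5.4

By Theorem 5.2, the distance is $O(\beta^MH^{3/2}\sqrt n)$. This gives the upper bound on $M^\star$.

For the lower bound, let

$$1\le M\le\frac{\log n-16\log H}{2\log(1/\beta)} .$$

If no such integer exists, the bound is immediate. Otherwise, the hypothesis on $n$ ensures that $M\le H/\log^2H$, and the MDP of Theorem 5.3 has at most $n$ states.

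Take $k=2M+9=o(H/\log H)$. The event $\{\mathcal L(\pi_k)\le1\}$ has probability at least $1-1/H$ under EPMD and at most $1/H$ under StaQ($M$). The total variation distance therefore exceeds $1/2$ for every such $M$. ∎
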